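# The Value of Robust Strategic Transfer: Globally Robust Bidders Prefer First- to Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who carries an uncertain estimate of her competition from a second-price exchange to a first-price exchange gives up a dominant strategy. We ask whether she also gives up guaranteed profit. If she guards against a separate worst case for each of her values, she is known to weakly prefer the second-price auction. We show that the global distributionally robust Nash equilibrium of Si, Gultekin, Blanchet and Flores reverses this ranking: a) for every fixed uncertainty set, every symmetric first-price equilibrium guarantees at least the second-price profit, and the same holds for any payment rule with the same allocation; b) for small balls of distributions the gain is strictly positive and explicit to first order, and robustness can lower every bid; and c) for Wasserstein balls with smooth data, an exact equilibrium fails to exist at almost every nontrivial radius. Approximate equilibria exist for every convex uncertainty set. We characterize their limits, and our comparisons apply to them.

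## 1. Introduction

This paper determines what a distributionally robust bidder gains or loses when she and her competitors move from a second-price to a first-price auction.

Our starting point is the model of strategic transfer learning of Si, Gultekin, Blanchet and Flores [19]. Demand-side platforms estimate the distribution of the highest competing value on a second-price exchange. They then bid on a first-price exchange, allowing the true distribution to lie anywhere in an uncertainty set. Two solution concepts appear in [19]. In a distributionally robust Nash equilibrium (DRNE), the adversary may choose a different distribution for each value of the bidder. In a global distributionally robust Nash equilibrium (GDRNE), the adversary chooses one distribution against the bidder's whole policy.

Without uncertainty the two exchanges give the same expected profit [18]. With uncertainty one expects the first-price exchange to be worse, since a first-price bid depends on the estimate and a second-price bid does not. For DRNE this expectation is correct [2, 4]. For GDRNE the comparison does not seem to have been considered.

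Our first contribution is to show that for GDRNE the opposite holds, whatever the uncertainty set. The proof uses a single deviation. The bidder withdraws from a small fraction of the auctions, those she values least, and spreads her usual bids over the rest. To first order, this replaces the same fraction of her profit by second-price profit, against every competitor at once.

Our second contribution is to measure the gain. We prove that approximate equilibria exist, characterize their limits, and expand profits and bids for the $D_p$ balls of [19]. The expansion in [19] uses a ball that changes when a bidder deviates, and it predicts higher bids. With a fixed ball, the correction is always negative near the reservation price and can be negative everywhere.

Finally, we treat the Wasserstein case $p=1$, which that expansion excludes. Here exact equilibria almost never exist. In the uniform examples of [19], they are replaced by the Nash bid with a cap.

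Section 2 sets up the model and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 solves examples. Section 6 treats heterogeneous agents, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries and Assumptions

Fix $0\le\underline u<r<\bar u$, where $r$ is the reservation price, and let $I=[r,\bar u]$. Integrals and norms are over $I$ unless stated otherwise.

**Assumption 1.**

1. A bidder's value $U$ has a known CDF $F$ with $F(\bar u)=1$. Its density $f$ is positive and continuously differentiable on $I$. We write $\bar F=1-F$ and $f_*=\min_I f$.
2. The highest competing value $V$ is independent of $U$. Its CDF $G$ lies in a nonempty set $\mathcal U$ of distributions on $[0,\infty)$, which does not depend on the strategies.
3. Values below $r$ do not bid. Strategies belong to the set $\mathcal S$ of continuous, strictly increasing functions $b$ on $I$ with $r\le b(u)\le u$.

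When competitors use $s\in\mathcal S$, a competitor with $V>\bar u$ bids more than $s(\bar u)$. How much more is irrelevant to our theorems. The profit of a policy $b$ is
$$J(b,s,G)=\int (u-b(u))\,P_G\big(s(V)\le b(u)\big)f(u)\,du ,$$
and the *guarantee* of $s$ is
$$\Gamma(s)=\inf_{G\in\mathcal U}\int (u-s(u))G(u)f(u)\,du .$$
For $s\in\mathcal S$ this equals $\inf_G J(s,s,G)$. The formula is $L^1$-continuous on the larger set $\bar{\mathcal S}$ of nondecreasing functions with $r\le s(u)\le u$.

**Definition 1.** A strategy $s\in\mathcal S$ is a *DRNE* if, for every $u\in I$, the bid $s(u)$ maximizes $\inf_{G\in\mathcal U}(u-\beta)P_G(s(V)\le\beta)$ over $\beta\in[r,u]$.

**Definition 2.** A strategy $s\in\mathcal S$ is an *$\varepsilon$-GDRNE* if
$$\inf_{G\in\mathcal U}J(b,s,G)\le\Gamma(s)+\varepsilon\qquad\text{for all } b\in\mathcal S .$$
It is a *GDRNE* if this holds with $\varepsilon=0$. A *limit GDRNE* is an $L^1$ limit in $\bar{\mathcal S}$ of $\varepsilon_n$-GDRNE with $\varepsilon_n\to0$.

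DRNE and GDRNE are the concepts of [19], and every GDRNE is a limit GDRNE. Where a limit GDRNE is flat, ties go to the higher value, as they do along the approximating sequence.

In the second-price auction, truthful bidding is optimal against every $G$. Against $V=v$ it earns $\pi_{\rm SP}(v)=E\,(U-\max(v,r))_+$, so its guarantee is
$$\Gamma_{\rm SP}=\inf_{G\in\mathcal U}E_G\,\pi_{\rm SP}(V)=\inf_{G\in\mathcal U}\int\bar F\,G .$$
Write $H_G(u)=\int_r^uG$ and $\underline G(u)=\inf_{G\in\mathcal U}G(u)$. If the worst case is taken value by value, as in a DRNE, the average guarantees on the two exchanges are
$$\Lambda(s)=\int(u-s(u))\,\underline G(u)f(u)\,du,\qquad \Lambda_{\rm SP}=\int \inf_{G\in\mathcal U}H_G(u)\,f(u)\,du .$$

Our quantitative results concern the following sets.

**Assumption 2.** The estimate $\hat G$ is a CDF with $\hat G(\underline u)=0$ and $\hat G(\bar u)=1$. It is continuously differentiable on $[\underline u,\bar u]$, with positive derivative on $(\underline u,\bar u]$. For some $1\le p<\infty$,
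$$\mathcal U=\Big\{G:\ D_p(G,\hat G):=\Big(\int_0^\infty|G-\hat G|^p\Big)^{1/p}\le\delta\Big\},\qquad 0<\delta<\bar\delta:=\Big(\int_{\underline u}^{\bar u}\hat G^p\Big)^{1/p}.$$

For $\delta\ge\bar\delta$ all four guarantees are zero. Let $1/p+1/q=1$. The Nash bid under $\hat G$, its weighted margin and its profit are
$$b_0(u)=u-\frac{H_{\hat G}(u)}{\hat G(u)},\qquad w_0(u)=(u-b_0(u))f(u),\qquad \Pi_0=\int\bar F\,\hat G .$$

## 3. Guaranteed Profit from Second- to First-Price Auctions

### 3.1. The Reversal

A *format* is a bounded measurable payment rule $T(x,v)$. A bidder who acts as value $x\in I$ against $V=v$ wins if $v\le x$, and she pays $T(x,v)$. She may also stay out and receive zero. Acting truthfully earns
$$\pi(v)=\int\big(u\,\mathbb I\{v\le u\}-T(u,v)\big)f(u)\,du .$$
The first-price auction with strategy $s$ has $T(x,v)=s(x)\mathbb I\{v\le x\}$. All-pay auctions and mixtures of first- and second-price payments also have this form.

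**Theorem 1.** *Let Assumption 1 hold.*

*(i) For every DRNE $s_D$ and every limit GDRNE $s$,*
$$\Lambda(s_D)\ \le\ \Lambda_{\rm SP}\ \le\ \Gamma_{\rm SP}\ \le\ \Gamma(s).$$
*Moreover, every $\varepsilon$-GDRNE with $\varepsilon<1/(2f_*)$ guarantees at least $\Gamma_{\rm SP}-\sqrt{2\varepsilon/f_*}$.*

*(ii) In any format in which truthful play maximizes the worst-case expected profit over all measurable policies, $\inf_{G\in\mathcal U}E_G\,\pi(V)\ge\Gamma_{\rm SP}$.*

The first inequality in (i) is known and the second is immediate. The new assertions follow from the next lemma.

**Lemma 1.** *Fix a format and $t\in(0,1)$. Define $y_t:I\to I$ by $\bar F(y_t(x))=(1-t)\bar F(x)$. Let value $y_t(x)$ act as $x$, and let values below $y_t(r)$ stay out. The profit $\pi^t$ of this policy satisfies*
$$\pi^t(v)\ \ge\ (1-t)\,\pi(v)+t\,\pi_{\rm SP}(v)-\frac{t^2}{2f_*}\qquad\text{for every }v\ge0 .$$

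*Proof.* Since $f(y_t(x))y_t'(x)=(1-t)f(x)$, the expected payment is $1-t$ times the truthful one. If $v>\bar u$, neither policy wins and $\pi_{\rm SP}(v)=0$, so the claim holds.

Otherwise put $z=\max(v,r)$ and $A=\int_z^{\bar u}uf(u)\,du$. The value won by the new policy is
$$\int_{y_t(z)}^{\bar u}uf(u)\,du=A-tz\bar F(z)-e=(1-t)A+t\,\pi_{\rm SP}(v)-e,$$
where $e=\int_z^{y_t(z)}(u-z)f(u)\,du$. Because $u-z\le(F(u)-F(z))/f_*$, we have $e\le(t\bar F(z))^2/(2f_*)$. Subtracting the payment gives the claim. □

*Proof of Theorem 1.* Write $\Gamma=\inf_GE_G\,\pi(V)$, and suppose that no policy of Lemma 1 improves on it by more than $\varepsilon$. Then
$$\Gamma+\varepsilon\ge(1-t)\Gamma+t\,\Gamma_{\rm SP}-\frac{t^2}{2f_*},\qquad\text{so}\qquad \Gamma\ge\Gamma_{\rm SP}-\frac\varepsilon t-\frac t{2f_*}. \tag{1}$$
Taking $\varepsilon=0$ and $t\downarrow0$ proves (ii).

For an $\varepsilon$-GDRNE $s$, we must realize the deviation within $\mathcal S$. Let $b=s\circ y_t^{-1}$ on $[y_t(r),\bar u]$ and $b=r$ below. This function is continuous, lies in $\bar{\mathcal S}$, and earns at least $\pi^t(v)$ against every $v$. For $\eta\in(0,1)$, the strategy $(1-\eta)b(u)+\eta u$ lies in $\mathcal S$ and earns at least $1-\eta$ times as much. Letting $\eta\downarrow0$ gives (1). Take $t=\sqrt{2f_*\varepsilon}$, or $t\downarrow0$ if $\varepsilon=0$. The bound for limit GDRNE follows from the continuity of $\Gamma$.

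For a DRNE, let $Q(u)=(u-s_D(u))\underline G(u)$. Deviating to $s_D(x)$ shows that $Q(u)\ge Q(x)+(u-x)\underline G(x)$ for all $u,x\in I$. Since $Q(r)=0$, this gives $Q(u)=\int_r^u\underline G\le\inf_GH_G(u)$, which is the first inequality. The second follows from $\int H_Gf=\int\bar FG$. □

### 3.2. Existence and Characterization of Limit Equilibria

Let $\mathcal G$ be the $L^1(I)$ closure of the restrictions to $I$ of members of $\mathcal U$. We represent its elements by right-continuous nondecreasing functions on $[r,\bar u)$. We say that $G\in\mathcal G$ *supports* $s\in\bar{\mathcal S}$ if
$$(u-s(u))\,G(u)=H_G(u)\quad\text{for almost every }u\in I, \tag{2}$$
$$G\text{ minimizes }\int(u-s(u))K(u)f(u)\,du\text{ over }K\in\mathcal G. \tag{3}$$
In words, $s$ is the Nash bid under the belief $G$, and $G$ is a worst case for $s$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal U$ be convex. Then $s\in\bar{\mathcal S}$ is a limit GDRNE if and only if some $G\in\mathcal G$ supports it. In that case*
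$$\Gamma(s)=\int\bar F\,G. \tag{4}$$
*A limit GDRNE exists. In particular, an $\varepsilon$-GDRNE exists for every $\varepsilon>0$.*

The proof is in Appendix A.1.

**Remark 1.** Identity (4) explains the ranking. Each of $\Lambda(s_D)$, $\Gamma_{\rm SP}$ and $\Gamma(s)$ is the functional $\int\bar FG$ evaluated at some belief. A DRNE uses the lower envelope of the uncertainty set. The second-price auction uses the member of $\mathcal G$ that minimizes this functional. A GDRNE uses a member that minimizes a different functional.

### 3.3. The Size of the Gain

For $p>1$ put
$$\psi=\big(w_0/\|w_0\|_q\big)^{q-1},\qquad\kappa=\int\bar F\psi .$$
For $p=1$, if $w_0$ has a unique maximizer $c$ on $I$, put $\kappa=\bar F(c)$. Let $R(s)=\int s\,\hat Gf$ be a bidder's expected payment when the estimate is correct.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) Every GDRNE $s$ satisfies $\Gamma(s)>\Gamma_{\rm SP}$.*

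*(ii) If $p=1$, assume that $w_0$ has a unique maximizer. Then $\kappa<\|\bar F\|_q$. For any choice of limit GDRNE $s_\delta$, as $\delta\to0$,*
$$\Gamma_{\rm SP}=\Pi_0-\|\bar F\|_q\,\delta+o(\delta),\qquad \Gamma(s_\delta)=\Pi_0-\kappa\,\delta+o(\delta),$$
$$R(s_\delta)=R(b_0)+(\kappa-\|w_0\|_q)\,\delta+o(\delta).$$

*(iii) If $p>1$, then $(s_\delta-b_0)/\delta$ converges in $L^p(I)$ to*
$$b_1(u)=\frac1{\hat G(u)}\Big(\int_r^u\psi-(u-b_0(u))\,\psi(u)\Big).$$
*This function is negative just above $r$. It is negative on all of $(r,\bar u]$ if $w_0/\hat G^{p-1}$ is strictly increasing.*

The proof is in Appendix A.3.

**Remark 2.** Integration by parts gives
$$\hat G(u)\,b_1(u)=\int_r^ub_0'\,\psi-\int_r^u(x-b_0(x))\,d\psi(x).$$
Keeping only the first term yields the positive correction of [19, Theorem 2]. That theorem uses a distance $D_p^{s,b}$ which equals $D_p$ when $b=s$ but changes under deviations, so the two results concern different games. With a fixed ball, a bidder can reduce her exposure by thinning out her bids where the adversary concentrates. This produces the second term.

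### 3.4. The Wasserstein Distance

**Theorem 4.** *Let Assumptions 1 and 2 hold with $p=1$.*

*(i) If $w_0'$ has no zero in $(r,\bar u)$, there is no GDRNE for any $\delta\in(0,\bar\delta)$.*

*(ii) If $f$ and $\hat G$ are twice continuously differentiable on $I$, the radii in $(0,\bar\delta)$ that admit a GDRNE form a Lebesgue null set.*

*(iii) Suppose $f$ and $w_0$ are nondecreasing on $I$. Let $\gamma\in(0,1)$ solve $\int_{\underline u}^{\bar u}(\hat G-\gamma)_+=\delta$, and let $k=\max(r,\hat G^{-1}(\gamma))$. Then the capped Nash bid $s(u)=b_0(\min(u,k))$ is a limit GDRNE, supported by $\min(\hat G,\gamma)$.*

The proof is in Appendix A.4.

**Remark 3.** The cap falls as $\delta$ grows. Once $\gamma\le\hat G(r)$, every value bids the reservation price. The adversary has then moved all serious competition to the top of the value range, so a moderately higher bid wins nothing extra.

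## 4. Connections with Existing Literature

Auctions with maxmin bidders [7] are usually studied with the worst case taken after the bidder learns her value, as in Lo [12]. In that setting, Bose, Ozdenoren and Pape [4] prove a lower bound on a bidder's worst-case utility which the first-price auction attains; see also Baik and Hwang [2, Proposition 1]. This is the first inequality of Theorem 1. Levin and Ozdenoren [11] find the same preference for the second-price auction when the number of bidders is ambiguous. Theorem 1(ii) shows that global robustness makes the second-price auction the least preferred format instead. Identity (4) is an ex ante counterpart of Bodoh-Creed's payoff formula under worst-case beliefs [3].

The comparison of formats from the buyer's side goes back to Matthews [15], for risk aversion. Ma and Riedel [14] compare formats under smooth ambiguity, and in their model bids rise with ambiguity aversion. For a single bidder, Qu et al. [17] also find that uncertainty about the competition raises the bid. Pudovikov, Wang and Zha [16] prove existence of approximate interim equilibria with finitely many values. They bound welfare using a deviation that preserves part of the profit under every forecast, which is similar in spirit to Lemma 1.

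Ex ante ambiguity in general games is studied by Azrieli and Teper [1]. Kumar and Mouchtaki [9] find a saddle point for a single bidder who minimizes worst-case regret. Our proof of Theorem 2 borrows from Kumar, Schneider and Sivan [10] the observation that first-price profit is concave in the distribution of one's own bids. The dual-norm estimate in the proof of Theorem 3 is standard and also appears in [19]. To our knowledge, the reversed ranking, the fixed-ball expansion and Theorem 4 are new.

## 5. Examples

In all examples $U$ is uniform on $[0,1]$. In Examples 2 and 3 we assume that a competitor with $V>\bar u$ cannot be outbid, which is in effect the convention of [19, Appendix A.2]. Under this convention, every supported $s\in\mathcal S$ is an exact GDRNE (Lemma 3).

**Example 1** (Three orders of loss). Let $p=1$ and $\hat G(u)=u^N$, as in the uniform examples of [19]. Then $w_0(u)=(u-r^{N+1}u^{-N})/(N+1)$ has positive derivative. By Theorem 4, no radius in $(0,\bar\delta)$ admits a GDRNE, and the capped bid $s$ is a limit GDRNE.

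Take $N=1$ and $\eta=\sqrt{2\delta}\le\min(r,1-r)$. Then $\gamma=1-\eta$, and $\underline G(u)=u-\eta$ on $I$ by [19, Lemma 1]. The losses relative to $\Pi_0$ are as follows.

| Exchange and concept | Loss of guaranteed profit |
|---|---|
| First price, DRNE | $\frac12(1-r)^2(2\delta)^{1/2}$ |
| Second price | $(1-r)\,\delta+o(\delta)$ |
| First price, capped limit GDRNE | $\frac16(2\delta)^{3/2}$ |

The ratio $\Gamma(s)/\Gamma_{\rm SP}$ is unbounded. When $\gamma=1-\eta\le r$, we have $\Gamma(s)=\gamma(1-r)^2/2$. The CDF $u\,\mathbb I\{u\ge\eta\}$ on $[0,1]$ lies in the ball and gives $\Gamma_{\rm SP}\le\gamma^2/2$. Finally, $\gamma\to0$ as $\delta\to\bar\delta$.

**Example 2** (Exact equilibria below the Nash bid). Let $p=2$, $\hat G(u)=u$ and $\theta\in(0,1)$. Set $G=\hat G$ below $r$. On $[r,1)$, let $G$ be the inverse of
$$u(g)=\frac{2g-\theta r\,(r/g)^{1/(1-\theta)}}{2-\theta},\qquad g\ge r .$$
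This function satisfies $u(r)=r$ and $(1-\theta)g\,u'(g)=2g-u(g)$. Hence $(G\cdot(u-G))'=\theta G$, and so $u-G=\theta H_G/G$.

The strategy $s(u)=u-(u-G(u))/\theta$ therefore satisfies (2), and it lies in $\mathcal S$ because $s'=H_GG'/G^2>0$ above $r$. Its margin is proportional to $\hat G-G$, so Cauchy–Schwarz gives (3) for $\delta=\|\hat G-G\|_2$. Thus $s$ is a GDRNE.

Since $G(u)/u$ is strictly decreasing, $H_G/G>H_{\hat G}/\hat G$, and so $s<b_0$ on $(r,1]$. As $\theta$ goes from $0$ to $1$, the equilibrium moves from $(u^2+r^2)/(2u)$ to $\max(r,u/2)$.

**Example 3** (An equilibrium at exactly one radius). Let $p=1$, $r=1/4$ and $\hat G(u)=(5-4u)^{-2}$ on $I$, extended to $[0,r]$ so that Assumption 2 holds. Then $w_0(u)=(5-4u)(4u-1)/16$, whose only critical point is $3/4$, with value $1/4$.

In the notation of Appendix A.4, a GDRNE must have $\lambda=1/4$. The function $\vartheta(u)=8/(5-4u)$ equals $4$ only at $3/4$, so $O=(3/4,1)$. On this interval $G(u)=e^{4u-3}/4$, which forces $\delta=(3-e)/16$.

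Conversely, this $G$ lies below $\hat G$ because $\log\hat G$ is convex on $I$. It satisfies (2) with $s=b_0$ up to $3/4$ and $s(u)=u-1/4$ afterwards. The margin is largest on $O$, so (3) holds. Hence a GDRNE exists for $\delta\in(0,\bar\delta)$ if and only if $\delta=(3-e)/16$.

## 6. Discussions on Heterogeneous Agents

Lemma 1 involves only one bidder, so it does not need symmetry. Suppose bidder $i$ has her own value distribution satisfying Assumption 1(1). She faces a highest competing bid $Y$, independent of her value, whose law lies in an arbitrary set. Let $s_i\in\mathcal S$ maximize her worst-case expected profit.

Let $V_i$ be the smallest value in $I$ at which $s_i$ is at least $Y$, with $V_i=\bar u+1$ if there is none. The proof of Theorem 1, with $V_i$ in place of $V$, shows that her guarantee is at least
$$\inf E\,(U_i-V_i)_+ .$$
This is her guarantee when the same allocation is implemented in dominant strategies, by charging the smallest winning value. With heterogeneous bidders this allocation generally differs from that of the second-price auction, so we do not claim a ranking of the two exchanges in that case.

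## 7. Conclusions and Future Work

The preferred exchange of a robust bidder depends on when the adversary moves. Protection value by value favors the second-price auction, while protection of the whole policy favors the first-price auction. We have not classified all limit equilibria at large radii. It would also be useful to know how many auctions must share one worst case before the preference reverses, and whether the reversal survives uncertainty about the bidder's own value distribution.

## Appendix A. Proofs of Main Results

### Appendix A.1. Proof of Theorem 2

By Helly's selection theorem, $\bar{\mathcal S}$ and $\mathcal G$ are compact convex subsets of $L^1(I)$. If $G$ supports $s$, then $\Gamma(s)=\int H_Gf=\int\bar FG$, which is (4).

*Step 1: two preliminary facts.* For $s\in\mathcal S$, let $\mathcal B_s=\{b\in\mathcal S:b(\bar u)\le s(\bar u)\}$. For $b\in\mathcal B_s$,
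$$J(b,s,K)=\int(u-b(u))\,K\big(s^{-1}(b(u))\big)f(u)\,du .$$
This formula defines a continuous affine function of $K\in\mathcal G$. Indeed, $L^1$ convergence of monotone functions implies pointwise convergence outside a countable set, and $s^{-1}\circ b$ is injective. So the infimum over $\mathcal U$ equals the minimum over $\mathcal G$.

Next, given $b\in\bar{\mathcal S}$ and $\beta\in[b(\bar u),\bar u]$, extend $b$ by the constant $\beta$ to the right of $\bar u$ and put
$$b^n(u)=\frac un+\Big(1-\frac1n\Big)\min\Big\{u,\ n\int_u^{u+1/n}b\Big\}. \tag{A.1}$$
Then $b^n\in\mathcal S$, $b^n\ge b$, $b^n\to b$ in $L^1$, and $b^n(\bar u)=\bar u/n+(1-1/n)\beta$.

*Step 2: a supported strategy is a limit GDRNE.* Let $G$ support $s$. We may take $s$ right-continuous, so that (2) holds everywhere on $[r,\bar u)$. Form $s^n$ by (A.1) with $\beta=\bar u$. Then $\mathcal B_{s^n}=\mathcal S$. For $u\in I$ and $x\in[r,\bar u)$, the convexity of $H_G$ gives
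$$(u-s^n(x))G(x)\le(u-s(x))G(x)=H_G(x)+(u-x)G(x)\le H_G(u). \tag{A.2}$$
Hence $J(b,s^n,G)\le\int H_Gf=\Gamma(s)$ for every $b\in\mathcal S$. Since $\Gamma(s^n)\to\Gamma(s)$, the $s^n$ are $\varepsilon_n$-GDRNE with $\varepsilon_n\to0$.

*Step 3: an approximate equilibrium has a single adverse belief.* Let $s$ be an $\varepsilon$-GDRNE. For $b\in\mathcal B_s$, let $\mu_b$ be the image under $b$ of the measure $f(u)\,du$ on $I$. The profit of $b$ against a competing bid $y\ge r$ is
$$\Phi\big(\mu_b([y,\infty))\big)-\int_{[y,\infty)}\beta\,\mu_b(d\beta),\qquad \Phi(m)=\int_0^m\bar F^{-1}(z)\,dz .$$
The absence of a competitor counts as $y=r$. This expression is concave in $\mu_b$, because $\bar F^{-1}$ is decreasing.

A convex combination of two such measures is atomless, and its support is an interval starting at $r$. It therefore equals $\mu_b$ for a continuous, strictly increasing $b$. This $b$ lies pointwise between the two original strategies, so $b\in\mathcal B_s$. Thus every convex combination of two functions $J(b',s,\cdot)$ and $J(b'',s,\cdot)$ is dominated on $\mathcal G$ by a third.

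Fan's minimax theorem [6, Theorem 2] states that $\min\sup=\sup\min$ for a family of continuous affine functions on a compact convex set with this domination property. So some $G\in\mathcal G$ satisfies
$$\sup_{b\in\mathcal B_s}J(b,s,G)\le\Gamma(s)+\varepsilon .$$

Define $Q(u)=\sup_{x\in[r,\bar u)}(u-s(x))G(x)$. This function is 1-Lipschitz and $Q(r)=0$. We claim that
$$\Gamma(s)\le\int(u-s(u))Gf\le\int Qf\le\Gamma(s)+\varepsilon. \tag{A.3}$$
Only the last inequality needs proof. Take a finite set $X\subset[r,\bar u)$ containing $r$, and let $\phi(u)$ be the smallest maximizer of $(u-s(x))G(x)$ over $X$. Since $G$ is nondecreasing, so is $\phi$. Also $s(\phi(u))\le u$, because either the maximum is positive or $\phi(u)=r$.

Apply (A.1) to $b=s\circ\phi$ with $\beta=b(\bar u)<s(\bar u)$. For large $n$ we have $b^n\in\mathcal B_s$, and
$$\Gamma(s)+\varepsilon\ge J(b^n,s,G)\ge\int(u-b^n)\,G(\phi)f\ \longrightarrow\ \int\max_{x\in X}\big[(u-s(x))G(x)\big]f(u)\,du .$$
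Let $X$ increase to a dense set. Right-continuity of $G$ and monotone convergence prove (A.3).

*Step 4: a limit GDRNE is supported.* Let $s_n\to s$ be $\varepsilon_n$-GDRNE with $\varepsilon_n\to0$, and take $G_n,Q_n$ from Step 3. Along a subsequence, $s_n\to s$ and $G_n\to G\in\mathcal G$ almost everywhere, and $Q_n\to Q$ uniformly.

Passing to the limit in (A.3) gives (3). It also gives $Q=(u-s)G$ almost everywhere, since $Q\ge(u-s)G$ almost everywhere and $f>0$. Hence, for almost every $x$ and all $u$,
$$Q(u)\ge(u-s(x))G(x)=Q(x)+(u-x)G(x).$$
So $Q'=G$ almost everywhere. Thus $Q=H_G$, which is (2).

*Step 5: existence.* Map $(s,G)\in\bar{\mathcal S}\times\mathcal G$ to the set of pairs $(\tilde s,\tilde G)$ such that $(\tilde s,G)$ satisfies (2) and $(s,\tilde G)$ satisfies (3). The values are convex. The graph is closed, as one sees by passing to almost everywhere convergent subsequences.

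The values are also nonempty. A minimizer in (3) exists by compactness. For (2), take $\tilde s=u-H_G/G$ where $G>0$, and $\tilde s=r$ elsewhere. This function lies in $\bar{\mathcal S}$, because $0\le H_G(u)\le(u-r)G(u)$ and
$$\frac{H_G(u)}{G(u)}\le\frac{H_G(x)}{G(x)}+u-x\qquad\text{when }x<u\text{ and }G(x)>0 .$$
A correspondence with these three properties on a nonempty compact convex subset of a normed space has a fixed point [5, 8]. A fixed point is a supported strategy. □

### Appendix A.2. Two Lemmas for $D_p$ Balls

Under Assumption 2, Helly's theorem and Fatou's lemma show that every $G\in\mathcal G$ extends to a CDF in the ball with $G(\bar u)=1$. We always use such an extension, and write $G^{-1}(t)=\inf\{y:G(y)\ge t\}$.

**Lemma 2.** *Let $w\ge0$ be continuous on $I$, extended by zero below $r$. Suppose $G$ minimizes $\int wK$ over $\mathcal G$ and the minimum is positive. Then $G\le\hat G$ and $D_p(G,\hat G)=\delta$. Moreover, there is $\lambda>0$ such that the functions*
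$$\xi=w-\lambda(\hat G-G)^{p-1}\quad(\xi=w-\lambda\text{ if }p=1),\qquad\Xi(y)=\int_y^{\bar u}\xi$$
*have the following properties.*

*(a) For every $t\in(0,1)$, the point $G^{-1}(t)$ minimizes $\Xi$ on $[\hat G^{-1}(t),\bar u]$.*

*(b) If $G$ is continuous and strictly increasing on $(a,\bar u)\subset I$, then $\xi\le0$ there, with equality wherever $G<\hat G$.*

*Proof.* Every minimizer is at distance exactly $\delta$ from $\hat G$. Otherwise we could improve it by multiplying it by $1-\eta$ on $[0,\bar u)$, for small $\eta>0$. Since $\min(G,\hat G)$ is also a minimizer, it too is at distance $\delta$, and therefore $G\le\hat G$.

Let $\mathcal K$ be the convex set of CDFs $K\le\hat G$ with $K(\bar u)=1$. The constraint $\int_{\underline u}^{\bar u}(\hat G-K)^p\le\delta^p$ holds strictly at $K=\hat G$. By the Lagrange multiplier theorem for convex programs [13, Section 8.3], there is $\lambda\ge0$ such that $G$ minimizes
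$$\int_{\underline u}^{\bar u}\Big(wK+\frac\lambda p(\hat G-K)^p\Big)$$
over $\mathcal K$. We have $\lambda>0$, since otherwise the point mass at $\bar u$ would do better. Differentiating along segments shows that $G$ minimizes
$$\int_{\underline u}^{\bar u}\xi K=\int_0^1\Xi\big(K^{-1}(t)\big)\,dt$$
over $\mathcal K$.

Membership in $\mathcal K$ means $\hat G^{-1}\le K^{-1}\le\bar u$. The smallest minimizer of $\Xi$ on $[\hat G^{-1}(t),\bar u]$ is nondecreasing in $t$, so it agrees almost everywhere with the quantile function of a member of $\mathcal K$. Hence (a) holds for almost every $t$, and by left-continuity of $G^{-1}$ for every $t$.

For (b), take $y\in(a,\bar u)$ and $t=G(y)$. Then $G^{-1}(t)=y$, so (a) gives $-\xi(y)=\Xi'(y)\ge0$. If $G(y)<\hat G(y)$, the minimizer is interior and $\xi(y)=0$. □

**Lemma 3.** *Let $G$ support $s\in\mathcal S$. Put $w=(u-s)f$ and $a=\inf\{u\in I:G(u)>0\}$. Then $a<\bar u$, $\Gamma(s)>0$ and $w(a)=0$. On $(a,\bar u)$, the function $w$ is positive and $G$ is continuous and strictly increasing. If competitors with $V>\bar u$ cannot be outbid, then $s$ is a GDRNE.*

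*Proof.* Since $\delta<\bar\delta$, the function $G$ does not vanish identically on $[0,\bar u)$. So $a<\bar u$, and $\Gamma(s)>0$ by (4).

By right-continuity, (2) holds everywhere on $[r,\bar u)$. On $(a,\bar u)$ it gives $0<u-s(u)=H_G/G\le u-a$. Thus $w>0$ there, $w(a)=0$, and $G=H_G/(u-s)$ is continuous. If $G$ were constant on a subinterval, then $s=u-H_G/G$ would be constant there too, which is impossible.

For the last claim, take $K=(1-\eta)G+\eta\hat G$ on $[0,\bar u)$ and place the remaining mass slightly above $\bar u$. If that mass is close enough to $\bar u$, then $K\in\mathcal U$. The last inequality in (A.2), together with its limit as $x\uparrow\bar u$, gives $J(b,s,K)\le\Gamma(s)+\eta\bar u$ for every $b\in\mathcal S$. Let $\eta\downarrow0$. □

### Appendix A.3. Proof of Theorem 3

*Part (i).* Let $G$ support the GDRNE $s$, with $w$ and $a$ as in Lemma 3. Suppose $\Gamma(s)=\Gamma_{\rm SP}$. By (4), $G$ then minimizes both $\int wK$ and $\int\bar FK$, so Lemma 2 applies to both weights.

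If $p>1$, both weights are positive on $(a,\bar u)$. Lemma 2(b) then shows that $G<\hat G$ there and that both weights are positive multiples of $(\hat G-G)^{p-1}$. This contradicts $w(a)=0<\bar F(a)$.

If $p=1$, Step 1 of Appendix A.4, which uses only Theorem 2 and Lemmas 2 and 3, gives an open subinterval of $(a,\bar u)$ on which $G<\hat G$. By Lemma 2(b), $\bar F$ is constant there, contradicting $f>0$.

*Part (ii).* For every continuous $h$ on $I$,
$$\lim_{\delta\to0}\ \frac1\delta\max_{K\in\mathcal G}\int h\,(\hat G-K)=\|h\|_q. \tag{A.4}$$
Hölder's inequality gives the upper bound. For the lower bound, let $\chi$ be continuously differentiable with compact support in $(r,\bar u)$ and $\|\chi\|_p=1$. For small $\delta$, the function $\hat G-\delta\chi$ is a CDF in the ball. The supremum of $\int h\chi$ over such $\chi$ is $\|h\|_q$. Taking $h=\bar F$ in (A.4) gives the expansion of $\Gamma_{\rm SP}$.

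Let $G_\delta$ support $s_\delta$, and let $M$ be a Lipschitz constant of $\hat G$. If $|G_\delta-\hat G|=d$ at some point, monotonicity makes the gap at least $d/2$ on an interval of length $d/(2M)$. So $(d/2)^{p+1}\le M\delta^p$, and $G_\delta\to\hat G$ uniformly. Since $\hat G(r)>0$, (2) shows that $w_\delta=(u-s_\delta)f$ converges to $w_0$ in $L^\infty(I)$.

Put $\Delta=(\hat G-G_\delta)/\delta$, so that $\|\Delta\|_p\le1$. By (3), (A.4) and Hölder's inequality, both $\int w_\delta\Delta$ and $\int w_0\Delta$ tend to $\|w_0\|_q$.

If $p>1$, then $\|\psi\|_p=1$ and $\int w_0\psi=\|w_0\|_q$. Hence $\|\Delta+\psi\|_p\to2$, and uniform convexity gives $\Delta\to\psi$ in $L^p$.

If $p=1$, then $\int\Delta_+\to1$, $\int\Delta_-\to0$ and $\int(w_0(c)-w_0)\Delta_+\to0$. Hence $\Delta\,du$ converges weakly to the unit mass at $c$.

In both cases (4) gives
$$\Gamma(s_\delta)=\Pi_0-\delta\int\bar F\Delta=\Pi_0-\kappa\delta+o(\delta).$$
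The expansion of the payment follows from
$$R(s_\delta)-R(b_0)=\Pi_0-\int w_\delta\hat G=\Pi_0-\Gamma(s_\delta)-\delta\int w_\delta\Delta .$$

It remains to show $\kappa<\|\bar F\|_q$. For $p>1$, equality in Hölder's inequality would make $w_0$ proportional to $\bar F$, whereas $w_0(r)=0<\bar F(r)$. For $p=1$, we have $c>r$ and so $\bar F(c)<\bar F(r)$.

*Part (iii).* For small $\delta$, (2) gives, almost everywhere,
$$\frac{s_\delta(u)-b_0(u)}\delta=\frac1{G_\delta(u)}\Big(\int_r^u\Delta-(u-b_0(u))\Delta(u)\Big).$$
This converges to $b_1$ in $L^p$.

As $u\downarrow r$, we have $u-b_0(u)\sim u-r$ and $\psi(u)\sim C(u-r)^{q-1}$ for some $C>0$. So $\hat G(u)b_1(u)\sim-(C/p)(u-r)^q<0$.

If $w_0/\hat G^{p-1}$ is strictly increasing, then so is $\psi/\hat G$. For $u>r$ this gives
$$\int_r^u\psi<\frac{\psi(u)}{\hat G(u)}H_{\hat G}(u)=(u-b_0(u))\psi(u),$$
so $b_1(u)<0$. □

### Appendix A.4. Proof of Theorem 4

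For parts (i) and (ii), let $s$ be a GDRNE. By Theorem 2, some $G$ supports it. Take $w,a$ from Lemma 3 and $\lambda,\Xi$ from Lemma 2, and write $H=H_G$. Here $\Xi'=\lambda-w$ is continuous on $[\underline u,\bar u]$, and $w\le\lambda$ on $(a,\bar u)$.

*Step 1: the belief agrees with the estimate at low values.* Since $w(a)=0<\lambda$, Lemma 2(b) gives $G=\hat G$ just to the right of $a$. Hence $G(a)=\hat G(a)$.

If $a>r$, then $G$ vanishes below $a$, so $G^{-1}(t)=a>\hat G^{-1}(t)$ for $0<t<\hat G(a)$. By Lemma 2(a), $a$ is an interior minimizer of $\Xi$. This gives $w(a)=\lambda$, a contradiction. So $a=r$.

For $0<t\le\hat G(r)$, the point $G^{-1}(t)$ is at most $r$, where $\Xi'=\lambda>0$. It must therefore be the left endpoint $\hat G^{-1}(t)$. Thus $G=\hat G$ on $[0,r]$, and
$$\delta=H_{\hat G}(\bar u)-H(\bar u). \tag{A.5}$$
Consequently the open set $O=\{u\in(r,\bar u):G(u)<\hat G(u)\}$ is nonempty. We have $\inf O>r$, and $w=\lambda$ on $O$.

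*Step 2: tangency.* Put
$$\zeta=\frac{fH}{\hat G},\qquad\vartheta=\frac1f\Big(\log\frac{\hat G}f\Big)' .$$
On $(r,\bar u)$, the function $\zeta=wG/\hat G$ is continuously differentiable and at most $\lambda$, and $(\log\zeta)'=f/w-f\vartheta$. At a boundary point of $O$ inside $(r,\bar u)$, we have $G=\hat G$ and $w=\lambda$, so $\zeta$ attains its maximum. At every such point, therefore,
$$\zeta=\lambda,\qquad\zeta'=0,\qquad\vartheta=1/\lambda. \tag{A.6}$$

On $[r,\inf O]$ we have $\zeta=w_0$. Hence $\inf O$ is a critical point of $w_0$ in $(r,\bar u)$, with critical value $\lambda$. This proves (i).

*Step 3: the admissible radii form a null set.* We use Sard's theorem in one dimension: the critical values of a continuously differentiable function form a null set. In particular, the set $\Theta$ of reciprocals of positive critical values of $w_0$ is null. Let $Z=\{y\in I:\vartheta(y)\in\Theta\}$.

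Let $z$ be the supremum of the boundary points of $O$ in $(r,\bar u)$. By (A.6) and continuity, $\vartheta(z)=1/\lambda$ and $H(z)=\hat G(z)/(\vartheta(z)f(z))$. In particular $z\in Z$. On $(z,\bar u)$, either $H'=\hat G$ throughout or $H'=fH/\lambda$ throughout. So $H(\bar u)$ equals $h_1(z)$ or $h_2(z)$, where
$$h_1(y)=\frac{\hat G(y)}{\vartheta(y)f(y)}+\int_y^{\bar u}\hat G,\qquad h_2(y)=\frac{\hat G(y)}{\vartheta(y)f(y)}\,e^{\vartheta(y)\bar F(y)} .$$
Neither $Z$ nor these functions depend on $\delta$ or $s$. By (A.5), it suffices to show that $h_1(Z)$ and $h_2(Z)$ are null.

Under the hypothesis of (ii), both functions are continuously differentiable on $\{\vartheta>0\}$, which contains $Z$. Using $(\hat G/f)'=\vartheta\hat G$, we find
$$h_1'=-\frac{\hat G}{f\vartheta^2}\,\vartheta',\qquad h_2'=h_2\Big(\bar F-\frac1\vartheta\Big)\vartheta' .$$
By Sard's theorem, both map $Z\cap\{\vartheta'=0\}$ to null sets. The set $Z\cap\{\vartheta'\ne0\}$ is itself null, because $\vartheta$ is a local diffeomorphism there and $\Theta$ is null. Its images under continuously differentiable functions are null as well. This proves (ii).

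*Step 4: the cap.* Now let $s(u)=b_0(\min(u,k))$, and let $G=\min(\hat G,\gamma)$ on $[0,\bar u)$. Below $k$, (2) is the definition of $b_0$. For $u\ge k$,
$$H_G(u)=\gamma(k-b_0(k))+\gamma(u-k)=(u-s(u))G(u),$$
so (2) holds there too.

The weight $w=(u-s)f$, extended by zero below $r$, is nondecreasing by the hypotheses of (iii). Take any $K$ in the ball and put $\tilde K=\min(K,\hat G)$. Then $\int_0^{\bar u}(\tilde K-G)\ge0$, because $G$ uses the whole radius.

The difference $\tilde K-G$ is nonpositive where $\hat G\le\gamma$ and nondecreasing afterwards. So there is $y\le\bar u$ such that it is nonpositive on $[0,y)$ and nonnegative on $(y,\bar u)$. Therefore
$$\int_0^{\bar u}w\,(K-G)\ \ge\ \int_0^{\bar u}w\,(\tilde K-G)\ \ge\ w(y)\int_0^{\bar u}(\tilde K-G)\ \ge\ 0 .$$
This is (3), and Theorem 2 gives (iii). □
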